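# THE ORACLE COMPLEXITY OF MINIMIZATION WITH MINIMUM TYPE SUBGRADIENTS OF $k$ PIECES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimization over the unit ball of $\mathbb R^n$ when an oracle returns an arbitrary subgradient that is a minimum of $k$ affine functions with bounded slopes. For $k=1$, logarithmically many calls suffice. We prove that for every fixed $k\ge2$ the optimal number of calls for accuracy $\epsilon$ is $\epsilon^{-(1-2^{-k}+o(1))n}$, where first $\epsilon\to0$ and then $n\to\infty$. The lower bound holds for all randomized algorithms. The upper bound is attained by the generalized cutting plane method.

2020 *Mathematics Subject Classification.* 90C26, 90C60, 52C10.

*Key words and phrases.* Cutting plane method, minimum type subgradient, abstract convexity, oracle complexity, incidences.

## 1. Introduction

A Lipschitz convex function on a ball of $\mathbb R^n$ can be minimized to accuracy $\epsilon$ with $O(n\log(1/\epsilon))$ subgradients, whereas a general Lipschitz function requires about $\epsilon^{-n}$ evaluations [10]. Abstract convexity [12, 15] connects these two situations by using minorants that are minima of affine functions, as in the cutting angle method [1]. Doagooei and Tammer [4] consider the classes $\mathcal H_k$ of minima of $k$ affine functions. They run the generalized cutting plane method with $k=n+1$ and study its termination when the slopes are bounded. We ask what happens between $k=1$ and $k=n+1$: *how much does each additional piece cost, and can a better choice of query points avoid this cost?*

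For cuts with bounded slopes, a packing argument gives $O(\epsilon^{-n})$ iterations (see [8] for the convex case). We know of no earlier exponent that depends on $k$. The closest results concern the minimal distance problem, which asks for many points, each with a line through it that stays $\epsilon$ away from the other points. In the plane the exponent is $3/2$, by Cohen, Pohoata and Zakharov [3] and Pohoata [13], the latter building on [6]. A small power saving is known in $\mathbb R^3$ [9].

We show that, for fixed $k\ge2$ and large $n$, the optimal exponent is $(1-2^{-k}+o(1))n$. Thus two pieces already cost about $\epsilon^{-3n/4}$ calls, and each further piece halves the saving over exhaustive search. The generalized cutting plane method attains this exponent. Hence the improvement from a polynomial to a logarithmic count, which central cuts give in the convex case, is lost at $k=2$. These are worst-case statements over all admissible subgradients. We do not determine the exponent for a fixed $n$.

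The main point is the lower bound for *all* algorithms. Separated flats alone cannot give more than $1-2^{1-k}$ (Remark 4.9). To reach $1-2^{-k}$ one must also use points in convex position, and an algorithm could then try to cut through the interior of their convex hull. We construct a set for which every such interior query can be answered, with only two pieces, without revealing anything.

Section 2 fixes the model. Section 3 proves the lower bound. Section 4 analyses the cutting plane method and ends with an example for $k=1$.

## 2. Preliminaries

Let $C$ be the closed Euclidean unit ball of $\mathbb R^n$. An *instance* consists of a function $f:C\to\mathbb R$ and an oracle that returns, at each $x\in C$, a function

$$h_x=\min_{1\le l\le k}(\langle a_l,\cdot\rangle+\alpha_l),\qquad |a_l|\le1,\qquad h_x\le f\text{ on }C,\qquad h_x(x)=f(x).$$

In the notation of [4], $h_x\in\partial^*_{\mathcal H_k}f(x)$. An *$\epsilon$-solution* is a point $x\in C$ with $f(x)\le\min_Cf+\epsilon$. We count oracle calls only.

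**Algorithm 1.** Generalized cutting plane method (GCPM)

**Step 0.** Choose $x_0\in C$ and put $t:=0$.

**Step 1.** Call the oracle at $x_t$ and put $\psi_t:=\max_{i\le t}h_{x_i}$.

**Step 2.** Choose any $x_{t+1}\in C$ with $\psi_t(x_{t+1})\le\min_C\psi_t+\epsilon/2$.

**Step 3.** If $\min_{i\le t}f(x_i)\le\psi_t(x_{t+1})+\epsilon/2$, return the best point queried. Otherwise increase $t$ by one and go to Step 1.

Since $\psi_t\le f$, the returned point is an $\epsilon$-solution.

Let $N(\epsilon)$ be the least number of calls with which some randomized algorithm finds an $\epsilon$-solution of every instance with probability at least $1/2$. Let $G(\epsilon)$ be the largest number of calls that GCPM can make. Put

$$\alpha(n,k):=\liminf_{\epsilon\to0}\frac{\ln N(\epsilon)}{\ln(1/\epsilon)}\ \le\ \beta(n,k):=\limsup_{\epsilon\to0}\frac{\ln G(\epsilon)}{\ln(1/\epsilon)}.$$

We will need the following standard form of Plancherel's theorem.

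**Lemma 2.1.** *Let $n\ge2$ and $\rho\ge1$. Let $\mu,\mu'$ be finitely supported complex measures on $\mathbb R^n$ whose supports have diameters at most $n\rho$ and $n$. Suppose that $|\mu|$ is at most $P$ on sets of diameter at most $1$, and $|\mu'|$ is at most $P'$ on sets of diameter at most $1/\rho$. Then*

$$\Big|\iint e^{i\langle a,y\rangle}d\mu(a)\,d\mu'(y)\Big|\le n^{O(n)}\big(\rho^nPP'\|\mu\|\|\mu'\|\big)^{1/2}.$$

*Proof.* After translations, which only change the phases of the measures, both supports contain $0$. Put $p=\lceil2\pi\rho n^2\rceil$ and $h=\sqrt{2\pi/(\rho p)}\le1/(\rho n)$. Round $a/\rho$ and $y$ to points $a_0,y_0$ of $h\mathbb Z^n$.

The difference $\langle a,y\rangle-\rho\langle a_0,y_0\rangle$ is a sum of $2n$ products of a function of $a$ and a function of $y$, and for each of them the product of the two sup norms is at most $2$. Expanding its exponential in a power series costs a factor $e^{4n}$. The remaining kernel $e^{i\rho\langle a_0,y_0\rangle}$ is a submatrix of the Fourier matrix of $(\mathbb Z/p)^n$, so it has norm at most $p^{n/2}$. The rounded weights have squared $\ell^2$ norms at most $P\|\mu\|$ and $P'\|\mu'\|$. $\square$

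## 3. A lower bound for all algorithms

We first reduce the problem to the construction of a finite set.

**Lemma 3.1.** *Let $Z\subset C$ be finite and $0<\Delta\le1$. Suppose that for every $x\in C$ there are vectors $a_1,\dots,a_k$ of norm at most $1$ such that $\min_l\langle a_l,z-x\rangle\le-\Delta$ for all but at most one $z\in Z$. Then $N(\epsilon)\ge|Z|/2-1$ for $\epsilon<\Delta$.*

*Proof.* Let $\mathcal A$ consist of the functions $\min_{l\le k}(\langle a_l,\cdot\rangle+\alpha_l)$ with $|a_l|\le1$ and $|\alpha_l|\le2$ that are positive at no more than one point of $Z$. Their parameter set is compact, so for every $x$ we can fix $h_x\in\mathcal A$ maximizing $h(x)$. By hypothesis $h_x(x)\ge\Delta$.

For $z\in Z$ put $f_z:=\max\{h\in\mathcal A\mid h(z)\le0\}$. Then $\min f_z=f_z(z)=0$. If $h_x(z)\le0$, then $f_z(x)=h_x(x)\ge\Delta$, and we let the oracle for $f_z$ return $h_x$. Otherwise it returns any function attaining the maximum that defines $f_z(x)$.

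Fix the random bits of an algorithm and run it for $t$ calls with the answers $h_x$. Let $x_1,\dots,x_{t+1}$ be its queries and its output. For all but $t+1$ points $z$ we have $h_{x_i}(z)\le0$ for every $i$. For such $z$, the run on $f_z$ is the same and fails. So the success probability for a uniformly random $z$ is at most $(t+1)/|Z|$. $\square$

Let $k\ge2$. A *test at $x$* is a function

$$P(x')=\langle c,x'-x\rangle-\max_{i<k}|\langle b_i,x'-x\rangle|.$$

Put $a_i=c+(k-1)b_i$ for $i<k$ and $a_k=c-(k-1)\sum_ib_i$. The vectors $a_l-c$ have sum zero, so

$$\min_l\langle a_l,x'-x\rangle\le P(x').\tag{3.1}$$

In this section $\delta\to0$ with all other parameters fixed, and $A\gg B$ means that $A/B\to\infty$ uniformly. The next lemma applies Behrend's sphere argument [2] to digits of doubling length. The use of the trace form and the norm of a totally real field to obtain separation is due to Pohoata [13].

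**Lemma 3.2.** *Let $p,L\ge1$ and $\kappa>0$. For small $\delta$ there are a set $S\subset[-1,1]$ with $|S|\ge\delta^{-(1-2^{-L})+\kappa}$ and maps $u_i:S^p\to[-1,1]^p$, $\theta_i:S^p\to[-p,p]$, $1\le i\le L$, with the following properties. The digits $u_1(s),\dots,u_L(s)$ determine $s$. For $s,s'\in S^p$ put*

$$E_i=\langle u_i(s),s'-s\rangle,\qquad E_i'=E_i+\theta_i(s)-\theta_i(s').$$

(i) *If the first $i$ digits of $s$ and $s'$ agree, then $E_i'=0$.*

(ii) *If the digits first differ at the index $i$, then $|E_i|,|E_i'|\gg\delta$.*

*Proof.* Let $\mathcal O\subset\mathbb R$ be the ring of integers of a totally real field of large degree $d$, and put $\|a\|=\sqrt{\operatorname{Tr}a^2}$. Then $\mathcal O$ is a Euclidean lattice of rank $d$ and $\|ab\|\le\|a\|\|b\|$. For $a\ne0$ the field norm is a nonzero integer, so $\|a\|\ge1$ and $|a|\ge\|a\|^{1-d}$.

For a large integer $H$ put $H_i=H^{2^{i-1}}$, $Q_i=H_{i+1}\cdots H_L$ and $P=H^{2^L}$. Note that $P=H_iQ_{i-1}$ for every $i$. Consider the numbers

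$$t=\sum_{i=1}^LQ_ia_i,\qquad a_i\in\mathcal O,\quad\|a_i\|\le H_i/10.$$

Their tails $t_i=\sum_{l>i}Q_la_l$ satisfy $\|t_i\|\le Q_i/5$, so the representation is unique. Fix the most frequent joint value of the $2L$ integers $\operatorname{Tr}a_i^2$ and $\operatorname{Tr}(a_it_i)$, each of absolute value at most $P$. At least a constant times $P^{d(1-2^{-L})-2L}$ numbers $t$ remain.

Let $S$ consist of the corresponding numbers $t/P$. Define $u_i=a_i/P$ in each coordinate, and $\theta_i=P^{-2}\sum a_it_i$, summed over the coordinates. Then (i) is immediate.

Suppose that $t,t'$ have the same first $i-1$ digits, and put $e=a_i'-a_i$. The fixed traces give

$$\operatorname{Tr}\big(a_i(t'-t)\big)=-\tfrac12Q_i\|e\|^2-\operatorname{Tr}(et_i').$$

This is zero if $e=0$ and negative otherwise. In case (ii), therefore, $P^2E_i$ and $P^2E_i'$ are elements of $\mathcal O$ with the same negative trace. Both have $\|\cdot\|\le2pP$, so $|E_i|,|E_i'|\ge(2p)^{1-d}P^{-d-1}$. Choose $H$ so that $P$ is comparable to $\delta^{-1/(d+2)}$, and take $d$ large in terms of $L$ and $\kappa$. $\square$

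We now construct the set. Let $m\ge L$, $p=n-m(L+1)\ge1$ and $\Delta=\delta^{2m+L}$. Take $S$ from Lemma 3.2. Take a second set $T$, with digit maps $\tilde u_i$, from the same lemma with $k-1$ in place of $L$ and $\delta^{m+L}$ in place of $\delta$. The *main coordinates* of our points are

$$z=\sum_{j=1}^m\delta^{j-1}s_j+\delta^mv,\qquad s_j\in S^p,\quad v\in T^p.$$

Put $c_j=\sum_{l\le j}\delta^{l-1}s_l$. Then $|z-c_j|=O(\delta^j)$. By Lemma 3.2(ii), different strings $(s_1,\dots,s_j)$ give centres $c_j$ at distance $\gg\delta^j$. We append the $m(L+1)$ auxiliary coordinates

$$Y_j(z)=2\langle c_j,z\rangle-|c_j|^2,\qquad Y_{j,i}(z)=\delta^{j-1}\theta_i(s_j)+\langle u_i(s_j),z-c_j\rangle.$$

Let $Z\subset\mathbb R^n$ be the set of points $\hat z=(z,Y(z))$. The coordinate $Y_j$ puts the clusters of level $j$ in convex position. The coordinates $Y_{j,i}$ will allow us to merge $L$ equations into one.

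**Lemma 3.3.** *There is $c>0$, independent of $\delta$, such that every $x\in\mathbb R^n$ has a test with slopes $O(1)$ that is at most $-c\Delta$ at all but at most one point of $Z$.*

*Proof.* The main coordinates range over a product $R^p$. If a main coordinate $x_\nu$ of $x$ has distance at least $c\Delta$ from $R$, use the test $-|x_\nu'-x_\nu|$. Otherwise we can move $x$ by $O(c\Delta)$ so that its main coordinates equal some $z\in R^p$. It therefore suffices to treat $x=(z,y)$ and to obtain the margin $\Delta/4$.

Define affine functions of $x'=(z',y')$ by $\phi_0=0$ and

$$\phi_j=2\langle c_j,z'-z\rangle-y_j'+Y_j(z),\qquad\phi_{j,i}=\langle u_i(s_j),z'-z\rangle-y'_{j,i}+Y_{j,i}(z),$$

$$\Lambda_{j,i}=\sum_{l<i}\delta^{l-1}\phi_{j,l}+\delta^{i-1}\langle u_i(s_j),z'-z\rangle.$$

We evaluate them at $\hat z'\in Z$, marking its data with primes. Since $\phi_j(\hat z')=|z'-c_j'|^2-|z'-c_j|^2$,

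$$\begin{aligned}&\phi_j(\hat z')=0&&\text{if }c_j'=c_j,\\&\phi_j(\hat z')\le-\tfrac12|z'-z|^2\ \text{ and }\ |z'-z|\gg\delta^j&&\text{if }c_j'\ne c_j.\end{aligned}\tag{3.2}$$

If $c'_{j-1}=c_{j-1}$, then

$$\phi_{j,i}(\hat z')=\delta^{j-1}E_i'(s_j,s_j')+\langle u_i(s_j)-u_i(s_j'),z'-c_j'\rangle.$$

This is $O(\delta^{j-1})$. It vanishes if the first $i$ digits of $s_j,s_j'$ agree, and has modulus $\gg\delta^j$ if they first differ at $i$. The same upper and lower bounds hold for $\langle u_i(s_j),z'-z\rangle=\delta^{j-1}E_i+O(\delta^j)$. So the term of $\Lambda_{j,i}$ belonging to the first differing digit dominates the later ones, and

$$|\Lambda_{j,i}(\hat z')|\gg\delta^{j+L-1}\quad\text{if }c'_{j-1}=c_{j-1}\text{ and the first }i\text{ digits do not all agree}.\tag{3.3}$$

Arrange the following *checks* in a list, taking $j=1,\dots,m$ in turn:

$$\delta^m\phi_{j,1},\ \dots,\ \delta^m\phi_{j,L},\ \delta^L\phi_j.$$

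A check $\chi$ *fails* if $|\chi(x)|\ge\Delta$.

**Case 1:** $\Delta/4\le|\phi_j(x)|\le\delta^{2m}$ for some $j$. By (3.2), the test $-|\phi_j-\phi_j(x)|$ is at most $-\Delta/4$ on $Z$.

In the remaining cases, $|\phi_j(x)|<\Delta/4$ whenever $\delta^L\phi_j$ does not fail.

**Case 2:** Some check fails. Let $\chi$ be the first one. It is either $\delta^m\phi_{j,i}$ or $\delta^L\phi_j$, and in the latter event we put $i=L$. Since no earlier check fails, $|\phi_{j-1}(x)|<\Delta/4$ and $\Lambda_{j,i}(x)=O(\delta^{m+L})$. Use the test

$$P=\phi_{j-1}-\phi_{j-1}(x)+\operatorname{sgn}(\chi(x))\,(\chi-\chi(x))-|\Lambda_{j,i}-\Lambda_{j,i}(x)|.$$

It satisfies

$$P\le-\tfrac34\Delta+\big(\phi_{j-1}+|\chi|-|\Lambda_{j,i}-\Lambda_{j,i}(x)|\big).$$

We show that the bracket is nonpositive at every $\hat z'\in Z$.

- Suppose that $c'_{j-1}\ne c_{j-1}$, so that $|z'-z|\gg\delta^{j-1}$. Then $\phi_{j,i}(\hat z')=O(|z'-z|)$ and $\phi_j(\hat z')=O(|z'-z|^2)$. Hence $\chi(\hat z')=o(|z'-z|^2)$, and (3.2) applies to $\phi_{j-1}$.
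- Suppose that $c'_{j-1}=c_{j-1}$ and the first $i$ digits do not all agree. Then $\phi_{j-1}(\hat z')=0$ and $\chi(\hat z')=O(\delta^{j+L-1})$, and (3.3) applies.
- In the remaining situation, $\phi_{j-1}(\hat z')=\chi(\hat z')=0$.

**Case 3:** No check fails. Use

$$P=\phi_m-\phi_m(x)-\max_{i<k}|\langle\tilde u_i(v),z'-z\rangle|.$$

If $c_m'\ne c_m$, then $\phi_m(\hat z')\le-\Delta$ by (3.2). If $c_m'=c_m$ and $v'\ne v$, the maximum is at least $\delta^m\delta^{m+L}=\Delta$. So $P\le-\frac34\Delta$ on $Z\setminus\{\hat z\}$. $\square$

**Theorem 3.4.** *There is an absolute constant $C_0$ such that, for all $n,k\ge2$,*

$$\alpha(n,k)\ge(1-2^{-k})n-C_0\sqrt n\,\ln n.$$

*Proof.* The set $Z$ and the slopes of the tests are bounded independently of $\delta$. After rescaling, (3.1) and Lemma 3.3 give the hypothesis of Lemma 3.1 with a margin comparable to $\delta^{2m+L}$. We have $|Z|=(|S|^m|T|)^p$ and $\kappa$ is arbitrary, so

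$$\alpha(n,k)\ge p\,\frac{m(1-2^{-L})+(m+L)(1-2^{1-k})}{2m+L}\ge p\Big(1-2^{-k}-2^{-L}-\frac Lm\Big).$$

Take $m=\lceil\sqrt n\rceil$ and $L=\lceil\frac12\log_2n\rceil$. The finitely many $n$ with $p<1$ are covered by enlarging $C_0$. $\square$

## 4. Generalized cutting plane method and complexity analysis

The upper bound rests on the following geometric statement.

**Proposition 4.1.** *Let $k\ge1$, $q>2$, $n\ge n_0(k,q)$ and $0<\epsilon<1$. Let $z_1,\dots,z_N\in C$, and let $A_1,\dots,A_N$ be $k\times n$ matrices with rows of norm at most $1$. If $|A_i(z_j-z_i)|>\epsilon$ whenever $i<j$, then*

$$N\le C_{n,k,q}\,\epsilon^{-n(1-q^{-k})}.$$

As in [3], we pass to an extremal rescaled configuration and compare a coarse incidence count with a Fourier estimate. This high–low scheme goes back to Roth [14]; see also [5]. With several equations, different frequencies may need different rescalings. We deal with this by a random walk through several families of cells, selected in Lemma 4.4.

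Put $g_l=nq^{-l}$, $c_l=g_{l-1}-g_l$ and $\gamma=(q-2)q^{-k}$. Then

$$c_1+\dots+c_l=n-g_l,\qquad c_l-g_l\ge\gamma n\qquad(1\le l\le k).\tag{4.1}$$

Choose, in this order, a small $\eta>0$, a power of two $\tau\ge20/\eta$, a large integer $K$, and a large $n$. Put $\lambda=2^{n^2}$. **In this section $\log$ has base $\lambda$.** Constants in $O_k(\cdot)$ depend only on $k$. Constants in $O(\cdot)$ may also depend on $q,\eta,\tau,K$. Thus $O(1)\le\eta n$ and $n^{O(n)}\le\lambda$.

Multiply all matrices by $\sqrt k\lambda/\epsilon$, so that $|A_i(z_j-z_i)|>\sqrt k\lambda$ for $i<j$. Given $r>0$, $M\in GL_k(\mathbb R)$ and indices $x,x'$, put

$$y_x=z_x/r,\qquad B_x=rMA_x,\qquad Y(x,x')=B_x(y_{x'}-y_x).$$

The *$(s,t)$-cells* of a set $X$ of indices are the nonempty fibres of $x\mapsto(\lfloor\lambda^sy_x\rfloor,\lfloor\lambda^tB_x\rfloor)$, with entrywise rounding. Let $F(s,t)$ be the logarithm of their number. We call $(X,r,M)$ a *frame* if $X$ is a single $(0,0)$-cell and $|Y|\le\lambda$ on $X\times X$. We will use the identity

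$$Y(x,x'')-Y(x,x')=Y(o,x'')-Y(o,x')+(B_x-B_o)(y_{x''}-y_{x'}).\tag{4.2}$$

Let $\sigma_1\le\dots\le\sigma_k$ be the singular values of $M$ and $L_l=\max(0,-\log\sigma_l)$. Let $\omega_j$ be probability weights proportional to $1/j$ on the integers of $[\sqrt K,K/2]$. Define

$$\Psi(M)=\sum_lc_lL_l+n^2\#\{l\mid L_l>0\},\qquad\Phi=\log|X|-\sum_j\omega_jF(j,K-j)-\Psi(M).$$

Let $\Phi^*\le\log N$ be the supremum of $\Phi$ over all frames.

**Lemma 4.2.** *There is a frame with $\Phi\ge\Phi^*-O(1)$ in which every $(s,t)$-cell with $s,t\le K^3$ has $|X|\lambda^{-F(s,t)+O(1)}$ elements.*

*Let $w\ge1$, and let $(r',M')$ be either $(\lambda^{-w}r,\lambda^wM)$ or $(r,SM)$ with $S$ symmetric and $I\preceq S\preceq\lambda^wI$. Then, for every nonempty $Z\subset X$,*

$$\Psi(M)-\Psi(M')\le\log\frac{|X|}{|Z|}+\sum_j\omega_j\big(F'_Z-F\big)(j,K-j)+O(w),\tag{4.3}$$

*where $F_Z'$ is defined by the cells of $Z$ with respect to $(r',M')$.*

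*Proof.* Start with $\Phi\ge\Phi^*-1$. At least half of the points lie in $(K^3,K^3)$-cells of size at least $\frac12|X|\lambda^{-(k+1)nK^3}$. Pigeonholing among them gives $X_1$, with $|X_1|\ge\lambda^{-O(1)}|X|$, whose points lie in original $(s,t)$-cells of sizes in fixed intervals $[a_{st},\lambda a_{st}]$. At most $|X|/a_{st}$ of these cells meet $X_1$. Repeatedly delete any $(s,t)$-cell with fewer than $a_{st}|X_1|/(2(K^3+1)^2|X|)$ remaining points. At least half of $X_1$ survives and $F$ does not increase. This proves the first assertion.

Split $Z$ into its new $(0,0)$-cells. In each of them fix $o$ and split further according to $\lfloor Y'(o,x)\rfloor$, which takes $\lambda^{O(w)}$ values. By (4.2) every part $Z_\nu$ is a frame. If it has $n_{j\nu}$ new $(j,K-j)$-cells, then

$$|Z_\nu|\le\lambda^{\Phi^*+\Psi(M')}\prod_jn_{j\nu}^{\omega_j}.$$

Sum over $\nu$, apply Hölder's inequality, and use $\sum_\nu n_{j\nu}\le\lambda^{F_Z'(j,K-j)+O(w)}$. $\square$

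Fix this frame. The choice $r=1$, $M=\frac\epsilon{k\lambda}I$ and a largest $(0,0)$-cell shows that

$$\Phi^*\ge\log N-n(1-q^{-k})\log(1/\epsilon)-C'_{n,k,q}.$$

Since $\Phi\le\log|X|$, Proposition 4.1 follows if $|X|<\lambda^{n^2}$. We assume $|X|\ge\lambda^{n^2}$ and seek a contradiction.

Apply (4.3) to the first kind of rescaling, with $Z=X$ and $w=K^3$. Its right side is less than $n^2$, so no $L_l$ lies in $(0,K^3]$. Let $m$ be the number of positive $L_l$. Identify $\mathbb R^m$ with the span of the corresponding left singular vectors $e_1,\dots,e_m$ of $M$. We have $|M^{-1}Y(x,x')|>\sqrt k\lambda$ for $x<x'$, and $|Y|\le\lambda$. Hence $m\ge1$ and

$$x<x'\ \Longrightarrow\ |\langle e_l,Y(x,x')\rangle|>\sigma_l\ \text{ for some }l\le m.\tag{4.4}$$

Increasing $s$ or $t$ by one increases $F(s,t)$ by at most $n$ or $kn$, respectively. Put

$$D(s,t;\ell)=n\ell-F(s+\ell,t)+F(s,t)\in[0,n\ell].$$

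The cell sizes are nearly equal, so $D$ is nondecreasing in $t$, up to $O(1)$, as long as $s+\ell,t\le K^3$. By (4.3) with $w=\ell$,

$$\sum_j\omega_jD(j,K-j;\ell)\le g_m\ell+O(1)\qquad(1\le\ell\le3K^2).\tag{4.5}$$

The next lemma controls the very fine scales.

**Lemma 4.3.** *Let $w\ge K^2$ be an integer, $\theta\in\mathbb R^m$ a unit vector, and $b=-\log|M^T\theta|$. Let $Z_1$ be a $(w,0)$-cell, and let $B_x^T\theta$ have diameter at most $\lambda^{-w}$ on $Z_2\subset X$. Then*

$$|Z_1||Z_2|\le|X|^2\lambda^{-(1+\gamma)n\min(w,b)+2\eta nw}.$$

*Proof.* Apply (4.3) to $Z_1$ with the first rescaling, and to $Z_2$ with $S=I+(\lambda^w-1)\theta\theta^T$. In both cases $F'=O_k(nK)$, which is less than $\eta nw/2$. It remains to show that the two decreases of $\Psi$ add up to at least $(1+\gamma)n\min(w,b)-O(1)$. Both are monotone in $w$, so for this purpose we may take $w$ real and at most $b\le L_1$.

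Put $m(v)=\#\{l\mid L_l>v\}$. The first decrease is at least $\int_0^w(n-g_{m(v)})\,dv$.

For the second, $M'^TM'-M^TM$ is positive semidefinite, of rank at most one and norm at most $1$. Thus $\sigma_l^2\le\sigma_l'^2\le\sigma_l^2+1$. Let $1\le p\le k$ and $\mu=\lambda^{-L_{p+1}}$, where $L_{k+1}=0$. The matrix determinant lemma gives

$$\prod_l\frac{\sigma_l'^2+\mu^2}{\sigma_l^2+\mu^2}\le2\mu^{-2},\qquad\text{hence}\qquad\prod_{l>p}\frac{\sigma_l'}{\sigma_l}\le\frac{2^k}\mu.$$

Since $\prod_l\sigma_l'/\sigma_l=\lambda^w$, we get $\sum_{l\le p}(L_l-L_l')\ge(w-L_{p+1})_+-O(n^{-2})$. With $c_{k+1}:=0$, summation by parts shows that the second decrease is at least

$$\sum_{p=1}^k(c_p-c_{p+1})(w-L_{p+1})_+-O(1)=\int_0^wc_{m(v)}\,dv-O(1).$$

Now use (4.1). $\square$

We next choose the families of cells. For a multiple $u$ of $2\tau$ in $[0,K^{1/4}]$, put $s_j=j-u$, $t_j=K-j$ and

$$\iota_j=F(s_j+2\tau,t_j)+F(s_j,t_j+2\tau)-F(s_j,t_j)-F(s_j+2\tau,t_j+2\tau)\ge-O(1).$$

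For fixed $j$, the sum of $\iota_j$ over $u$ telescopes and is at most $2\tau kn$. By averaging and Markov's inequality, we can fix $u$ so that the *good* indices, those with $\iota_j\le nK^{-1/8}$, have weight at least $1-\eta$. Let $j_1$ be the least good index.

Put $K_0=K-u=s_j+t_j$ and $D_j(\ell)=D(s_j,t_j;\ell)$. A shift by $u$ changes $\omega$ by $O_k(K^{-1/4})$ in total variation. So (4.5) and the monotonicity of $D$ give

$$\sum_j\omega_jD_j(\ell)\le(g_m+\eta n)\ell\qquad(1\le\ell\le3K^2).\tag{4.6}$$

Let $W$ run over the powers of two in $[\tau,K^2]$, and put

$$\mathcal N_W=\{\zeta\in\mathbb Z^m\mid\tfrac12\lambda^W\le|\zeta|\le2\lambda^{2W}\}.$$

For given $j$ and $\zeta$, write $a_\zeta(x)=\lambda^{t_j}B_x^T\zeta$. Let $N(x,\rho)$ count the $x'$ in the $(s_j,t_j)$-cell of $x$ in $X$ with $|a_\zeta(x')-a_\zeta(x)|\le\rho$. For $\zeta\in\mathcal N_W$, the *heavy set* $\mathcal E_W(\zeta,j)$ consists of the $x$ with

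$$N(x,\lambda)\ge\lambda^{-D_j(\ell)-\eta nW}N(x,\lambda^\ell)\qquad\text{for all integers }2\le\ell\le3W.\tag{4.7}$$

It has the following *covering property*. A subset of $\mathcal E_W(\zeta,j)$ that lies in one $(s_j,t_j)$-cell, and on which $a_\zeta$ has diameter at most $\lambda^\ell/2$, splits into at most $\lambda^{D_j(\ell)+\eta nW}$ parts on which $a_\zeta$ has diameter at most $4\lambda$. To see this, take a maximal family of its points whose values are more than $2\lambda$ apart, and apply (4.7) to the one with the least $N(x,\lambda)$.

Call a set $J$ of good indices *separated* if $j_1\in J$ and $|j-j'|\ge\eta^2\max(j,j')$ for distinct $j,j'\in J$. Call $j$ *usable at $W$* if $j=j_1$ or $j\ge2W/\eta^2$.

**Lemma 4.4.** *There are $Z\subset X$ with $|Z|\ge\lambda^{-O(1)}|X|$ and a separated $J$ with $|J|=O_k(\eta^{-1}\ln K)$ such that the following holds. For every $W$ and $\zeta\in\mathcal N_W$, some $j\in J$ usable at $W$ has $Z\cap\mathcal E_W(\zeta,j)=\emptyset$.*

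*Proof.* Start with $Z=X$ and $J=\{j_1\}$, and treat the values of $W$ in turn. Let $\Xi(Z,J)$ be the set of $\zeta\in\mathcal N_W$ for which the conclusion fails. It decreases when $Z$ decreases or $J$ increases. Let $V(Z,J)$ be the absolutely convex hull of $\Xi(Z,J)\cup\{e_1,\dots,e_m\}$.

*Claim.* Suppose that $\Xi(Z,J)\ne\emptyset$. Then we can shrink $Z$ by a factor at most $(2|\mathcal N_W|)^{kK+1}$ and add at most one index to $J$, keeping it separated, so that either $\Xi$ becomes empty or $\log\operatorname{vol}V$ drops by at least $\eta W$.

Since $-1\le\log\operatorname{vol}V\le2kW+1$, the claim is needed $O_k(1/\eta)$ times for each $W$. This proves the lemma.

Suppose that the claim fails, and write $V=V(Z,J)$. By John's theorem there is a symmetric $S\succeq I$ with $m^{-1}S\mathbb B\subset V\subset S\mathbb B$, where $\mathbb B$ is the unit ball of $\mathbb R^m$. Let its eigenvalues be $\lambda^{w_1}\ge\dots\ge\lambda^{w_m}$, so that $W-1\le w_1\le2W+1$.

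Every permitted modification has $V'\subset V$ and $\operatorname{vol}V'\ge\lambda^{-\eta W}\operatorname{vol}V$. A point of $V$ with $V'$-norm $\rho$ forces $\operatorname{vol}V\ge(\rho/m)\operatorname{vol}V'$. Consequently

$$V'\supset m^{-2}\lambda^{-\eta W}S\mathbb B.\tag{4.8}$$

Call $j$ *eligible* if it is usable at $W$ and $J\cup\{j\}$ is separated. For each eligible $j$ in turn we choose vectors $\zeta_1,\dots,\zeta_m\in V$, shrinking a current set $Z^*$, initially $Z$, as we go.

To choose $\zeta_l$, first remove from $Z^*$ every set $Z^*\cap\mathcal E_W(\zeta,j)$ of size less than $|Z^*|/(2|\mathcal N_W|)$, and call the remainder $Z'$. In the eigenbasis of $S$, consider the leading $l\times l$ minor of $(S^{-1}\zeta_1,\dots,S^{-1}\zeta_l)$. It is linear in $\zeta_l$. By (4.8), some

$$\zeta_l\in\Xi(Z',J\cup\{j\})\cup\{e_1,\dots,e_m\}$$

makes its modulus at least $m^{-2}\lambda^{-\eta W}$ times that of the preceding minor. If $\zeta_l$ belongs to the first set, replace $Z^*$ by $Z^*\cap\mathcal E_W(\zeta_l,j)$. This loses a factor at most $2|\mathcal N_W|$, so all the sets $Z'$ that occur are permitted.

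Fix an eligible $j$ and its vectors. By Cramer's rule, for $1\le l\le m+1$ every $\zeta\in S\mathbb B$ can be written as

$$\zeta=\sum_{i<l}\vartheta_i\zeta_i+\zeta',\qquad|\vartheta_i|=O_k(\lambda^{k\eta W}),\qquad|\zeta'|=O_k(\lambda^{w_l+k\eta W}),\tag{4.9}$$

with $\zeta'=0$ when $l=m+1$. Put $\ell_l=\lceil w_l+k\eta W\rceil+2\le3W$. These integers do not depend on $j$.

Within an $(s_j,t_j)$-cell, consider a set on which $a_{\zeta_1},\dots,a_{\zeta_{l-1}}$ have diameter at most $4\lambda$. By (4.9), $a_{\zeta_l}$ has diameter at most $\lambda^{\ell_l}/2$ on it. We may therefore apply the covering property to the final set $Z^*$ successively for $l=1,\dots,m$. No splitting is needed if $\zeta_l$ is a basis vector. On each resulting part, (4.9) shows that every $a_\zeta$ with $\zeta\in S\mathbb B$ has diameter at most $\lambda^{k\eta W+2}$.

Extend $S$ to $\mathbb R^k$ by the identity on the orthogonal complement of $\mathbb R^m$. For $M'=SM$ and eligible $j$ we have shown that

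$$(F'_{Z^*}-F)(j,K-j)\le\sum_lD_j(\ell_l)+O_k(\eta nW).\tag{4.10}$$

This also holds for every good $j\le\eta W$. Indeed, a $(j,K-j)$-cell then meets at most $\lambda^{knj}$ cells of type $(s_{j_1},t_{j_1})$, and $|D_j-D_{j_1}|=O_k(nj)$.

The remaining indices are not good, or lie in $(\eta W,2W/\eta^2)$, or are too close to an element of $J$. Their total weight is at most

$$\eta+O_k\Big(\frac{\ln(1/\eta)+|J|\eta^2}{\ln K}\Big)=O_k(\eta).$$

For them, the left side of (4.10) is $O_k(nW)$.

The first $m$ singular values of $SM$ are still less than $1$, so $\Psi(M)-\Psi(SM)\ge c_m\sum_lw_l$. Now (4.3), (4.6) and (4.10) give

$$c_m\sum_lw_l\le g_m\sum_lw_l+O_k(\eta nW).$$

Since $\sum_l w_l\ge W-1$, this contradicts (4.1) for small $\eta$. $\square$

Write $J=\{j_1<\dots<j_R\}$. Let $x_0$ be uniform on $X$, and let $x_i$ be uniform in the $(s_{j_i},t_{j_i})$-cell of $x_{i-1}$. Every $x_i$ is then uniform on $X$. Let $\Omega$ be the event that all $x_i$ lie in $Z$, and put $Y=Y(x_0,x_R)$.

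**Lemma 4.5.** *Let $\zeta\in\mathbb R^m$, $|\zeta|\ge\lambda^\tau$ and $\xi=\lambda^{K_0}\zeta$. For functions $\varphi,\varphi'$ on $X$ of modulus at most $1$,*

$$\big|\mathbb E\,1_\Omega\,\varphi(x_0)\varphi'(x_R)e^{i\langle\xi,Y\rangle}\big|\le\lambda^{O(1)}|\zeta|^{-\eta n/4}(1+|M^T\xi|)^n.$$

*Proof.* **Case 1:** $|\zeta|\ge\lambda^{K^2}$. For $x,x'\in Z$, the probability of $\Omega\cap\{x_0=x,x_R=x'\}$ depends only on their $(K,K)$-cells and is at most $\lambda^{O_k(nK)}|X|^{-2}$. There are $\lambda^{O_k(nK)}$ pairs of such cells. On each pair apply Lemma 2.1 with $a=B_x^T\xi$, $y=y_{x'}$ and $\rho=|\xi|$.

Bound $PP'$ by Lemma 4.3 with $w=\lfloor\log|\xi|\rfloor$ and $\theta=\xi/|\xi|$. Since $(w-b)_+\le\log(1+|M^T\xi|)$, the total is at most $\lambda^{-\gamma nw/4}(1+|M^T\xi|)^n$, which suffices.

**Case 2:** $\lambda^W\le|\zeta|<\lambda^{2W}$ for one of our values $W$. Let $\bar\zeta\in\mathcal N_W$ be a nearest integer vector, and take $j=j_i$ from Lemma 4.4. Condition on the $(s_j,t_j)$-cell containing $x_{i-1}$ and $x_i$. Then $(x_0,\dots,x_{i-1})$ and $(x_i,\dots,x_R)$ are independent. Up to a function of $x_0$, the phase is $\langle a,y\rangle$ with $a=\lambda^{t_j}B_{x_0}^T\zeta$ and $y=\lambda^{s_j}y_{x_R}$.

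Since $j$ is usable, either $i=1$ or $t_{j_{i-1}}-t_j\ge2W$. Hence $a$ differs from $a_{\bar\zeta}(x_{i-1})$ by a constant vector and an error $O_k(n)$.

The point $y$ lies in a fixed unit cube. Its successive digits in base $\lambda$ are drawn within cells whose second index is at most $t_j$. By the nearly equal cell sizes and the monotonicity of $D$, each grid cube of side $\lambda^{-\ell}$, $\ell\le3W$, has probability at most $\lambda^{-n\ell+D_j(\ell)+O(1)}$.

On $\Omega$, the point $x_{i-1}$ violates (4.7). Split according to the least violating $\ell$ and the grid cube $Q$ of side $\lambda^\ell$ that contains $a_{\bar\zeta}(x_{i-1})$. Let $p_Q$ be the conditional probability that $a_{\bar\zeta}(x_{i-1})\in3Q$. The corresponding part of the law of $a$ has mass at most $p_Q$. It gives mass at most $\lambda^{-D_j(\ell)-\eta nW}p_Q$ to sets of diameter at most $1$.

By Lemma 2.1 with $\rho=\lambda^\ell$, this part contributes at most $p_Q\lambda^{-\eta nW/2+O(1)}$. Finally $\sum_Qp_Q\le3^n$, and there are at most $3W$ values of $\ell$. $\square$

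**Lemma 4.6.** *With probability at least $\lambda^{-n/2}$, the event $\Omega$ holds, $x_0\le x_R$, and $|Y|\le\lambda^{1-K_0-2\tau}$.*

*Proof.* Consider a second walk, in which each step through $(s_j,t_j)$-cells is replaced by two steps, through $(s_j,t_j+2\tau)$-cells and then $(s_j+2\tau,t_j)$-cells. Along this walk the second indices do not increase, and the two indices always add up to $K_1=K_0+2\tau$.

In each cell fix $o$ and give $x$ the label $\lfloor\lambda^{K_1}Y(o,x)\rfloor$. There are $\lambda^{O(1)}$ labels. Call a path *proper* if it stays in $Z$, is nondecreasing, and at each step preserves the label belonging to that step. By (4.2), a proper path has $|Y|\le O(n)\lambda^{-K_1}\le\lambda^{1-K_1}$.

Start with $Z$ and go through the steps backwards. At each step keep those $x$ of the current set for which at least a fraction $\kappa$ of the cell of $x$ consists of points $x'\ge x$ of the current set with the same label. For each cell and label, at most a fraction $\kappa$ of the cell is discarded. With a suitable $\kappa=\lambda^{-O(1)}$, half of $Z$ survives. So proper paths have probability at least $\kappa^{2R}|Z|/(2|X|)=\lambda^{-O(1)}$.

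Given the endpoints of a pair of new steps, the intermediate point lies in a single $(s_j+2\tau,t_j+2\tau)$-cell. By Lemma 4.2, the transition probability of the pair is thus at most $\lambda^{\iota_j+O(1)}$ times that of the old step. The lemma follows, because $\sum_{j\in J}\iota_j\le|J|nK^{-1/8}\le n/4$. $\square$

*Proof of Proposition 4.1.* Divide $X$ into $\lambda^{n^2}$ consecutive blocks of nearly equal size. The probability that $x_0$ and $x_R$ lie in the same block is at most $\lambda^{O_k(nK)-n^2}$.

Let $\nu$ be the law of the $\mathbb R^m$-component of $\lambda^{K_0+\tau}Y$, restricted to the event that $\Omega$ holds and the block of $x_0$ strictly precedes that of $x_R$. Put $\delta_l=\lambda^{K_0+\tau}\sigma_l\le\lambda^{-\tau}$. By (4.4) and Lemma 4.6,

$$\nu\Big(\prod_l[-\delta_l,\delta_l]\Big)=0,\qquad\nu(\lambda^{1-\tau}\mathbb B)\ge\tfrac12\lambda^{-n/2}.\tag{4.11}$$

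For block numbers $d,d'$ we have

$$1_{d<d'}=\int_0^1e^{2\pi i(d'-d)\vartheta}\sum_{e=1}^{\lambda^{n^2}}e^{-2\pi ie\vartheta}\,d\vartheta,$$

and the sum has $L^1$ norm at most $\lambda$. So Lemma 4.5, together with the trivial bound for $|\xi|\le1$, gives

$$|\hat\nu(\xi)|\le\lambda^{O(1)}(1+|\xi|)^{-\eta n/4}\big(1+|(\delta_l\xi_l)_l|\big)^n.$$

Convolve $\nu$ with the law of a vector whose coordinates are independent, the $l$th being a sum of $n$ independent uniform variables on $[-\delta_l/(2n),\delta_l/(2n)]$. This removes the last factor at the cost $n^{O(n)}$.

The convolution has a density whose derivatives of order $d_0=\lceil\eta n/5\rceil$ are bounded by $\lambda^{O(1)}$. By (4.11) the density vanishes near $0$. Taylor's theorem therefore bounds it by $\lambda^{O(1)}|y|^{d_0}$. Integrating over $\lambda^{2-\tau}\mathbb B$, we obtain

$$\nu(\lambda^{1-\tau}\mathbb B)\le\lambda^{O(1)-(\tau-2)d_0}\le\lambda^{-n}.$$

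This contradicts (4.11). $\square$

**Theorem 4.7.** *For every fixed $k\ge1$, $\ \limsup_{n\to\infty}\beta(n,k)/n\le1-2^{-k}$.*

*Proof.* If GCPM queries $x_j$, then for all $i<j$,

$$h_{x_i}(x_j)\le\psi_{j-1}(x_j)<f(x_i)-\epsilon/2.$$

Every piece of $h_{x_i}$ is at least $f(x_i)$ at $x_i$. Hence one of its slopes $a$ satisfies $\langle a,x_j-x_i\rangle<-\epsilon/2$. Apply Proposition 4.1 to the matrices whose rows are the slopes, and let $q\downarrow2$. $\square$

Theorems 3.4 and 4.7 answer our question.

**Corollary 4.8.** *For every fixed $k\ge2$,*

$$\lim_{n\to\infty}\frac{\alpha(n,k)}n=\lim_{n\to\infty}\frac{\beta(n,k)}n=1-2^{-k}.$$

**Remark 4.9.** Let $k\ge2$ and suppose that every returned cut is bounded above on $\mathbb R^n$. Its slopes then have $0$ in their convex hull, so they span at most $k-1$ dimensions. Proposition 4.1 with $k-1$ rows bounds the exponent for such instances by $(1-2^{1-k}+o(1))n$. The one-sided terms in the tests of Section 3 are therefore necessary.

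We close with the convex case, using a variant of the example in [11, Section 3.3.2].

**Example 4.10.** Let $k=1$, so that GCPM is Kelley's method [7]. For $n\ge3$, small $\epsilon$ and $(y,s)\in\mathbb R^{n-1}\times\mathbb R$, put

$$f(y,s)=\max\{|s|,\ \tfrac12(|y|^2-1)+2\epsilon\}.$$

Its minimum is $0$. After the queries $(0,1)$ and $(0,-1)$, the model is $|s|$. At a point $(y,0)$ with $|y|=1$, the value is $2\epsilon$, and the cut takes the value $2\epsilon-\frac12|y-y'|^2$ at $(y',0)$ when $|y'|=1$.

So GCPM may visit an entire $2\sqrt\epsilon$-separated subset of this sphere, each point being an exact minimizer of the current model. Thus $\beta(n,1)\ge(n-2)/2$, and $\beta(n,1)/n\to1/2$ by Theorem 4.7. On the other hand $\alpha(n,1)=0$ [10]. The limit $1-2^{-k}$ therefore describes GCPM for every $k$, and $k=1$ is the only case in which another algorithm improves on it.

## References

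[1] M. Yu. Andramonov, A. M. Rubinov and B. M. Glover, Cutting angle methods in global optimization. Appl. Math. Lett. **12** (1999), 95–100.

[2] F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression. Proc. Nat. Acad. Sci. USA **32** (1946), 331–332.

[3] A. Cohen, C. Pohoata and D. Zakharov, Lower bounds for incidences. arXiv:2409.07658.

[4] A. R. Doagooei and C. Tammer, Generalized cutting plane method by means of minimum type subdifferentials. Appl. Anal. Optim. **2** (2018), 159–170.

[5] L. Guth, N. Solomon and H. Wang, Incidence estimates for well spaced tubes. Geom. Funct. Anal. **29** (2019), 1844–1863.

[6] Z. Hunter, C. Pohoata, J. Verstraete and S. Zhang, Large point-line matchings and small Nikodym sets. arXiv:2601.19879.

[7] J. E. Kelley, The cutting-plane method for solving convex programs. J. Soc. Indust. Appl. Math. **8** (1960), 703–712.

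[8] G. Lan, Complexity of stochastic dual dynamic programming. arXiv:1912.07702.

[9] D. Maldague, H. Wang and D. Zakharov, Heilbronn's triangle problem in three dimensions. arXiv:2510.26644.

[10] A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization. Wiley, New York, 1983.

[11] Yu. Nesterov, Introductory Lectures on Convex Optimization. Kluwer, Boston, 2004.

[12] D. Pallaschke and S. Rolewicz, Foundations of Mathematical Optimization. Kluwer, Dordrecht, 1997.

[13] C. Pohoata, The sharp exponent for the minimal distance problem. arXiv:2607.20422.

[14] K. F. Roth, On a problem of Heilbronn, II. Proc. London Math. Soc. **25** (1972), 193–212.

[15] A. M. Rubinov, Abstract Convexity and Global Optimization. Kluwer, Dordrecht, 2000.
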